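\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Reflection Shows That Robust Generalization Requires More Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a classifier that withstands small input perturbations can take far more samples than learning an accurate one.
Schmidt, Santurkar, Tsipras, Talwar, and M\k{a}dry proved this for a mixture of two Gaussians.
We give an elementary proof of their lower bound, with no loss in any parameter, by a single change of variables.
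Reflecting the unknown mean and flipping the test label preserves probabilities and changes nothing that the learner sees under attack.
Hence the learner is wrong exactly as often as it is right.
The same reflection answers a question from their paper: with few samples, every learner with high standard accuracy is vulnerable on almost all inputs.
\end{abstract}

\section{Introduction}
A classifier can be accurate on fresh data and still fail once each input is slightly perturbed.
Schmidt et al.~\cite{SSTTM18} showed that a shortage of training data can make this unavoidable.
In their $d$-dimensional Gaussian model, one sample is enough for high standard accuracy.
Yet no algorithm does noticeably better than guessing against $\ell_\infty$-perturbations of size $\eps$ until it has on the order of $\eps^2\sqrt d/\log d$ samples.

Their proof is a Bayesian calculation.
It finds the posterior of the unknown mean, derives from it the conditional distribution of a test point, and then estimates the Gaussian measure of neighborhoods of the two decision regions.
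A later derivation by Bhagoji, Cullina, and Mittal~\cite{BCM19} goes through optimal transport.
Since the conclusion is that the learner might as well toss a coin, one may ask:
\begin{quote}
\emph{Is there a symmetry of the learning problem that exchanges correct and incorrect predictions?}
\end{quote}
We exhibit such a symmetry.
Checking it takes the expansion of one square, and it makes all three of the above steps unnecessary.
The perturbation we use is the one found by Schmidt et al.; our contribution is the argument that it works.

\subsection{A motivating example: Swapping signal and noise}
Suppose that the learner receives one positive example $x_1=\theta+\xi_1$, where the class mean $\theta$ and the noise $\xi_1$ are independent standard Gaussian vectors.
It is just as likely that $\xi_1$ was the mean and $\theta$ the noise.
In the first case, a positive test point has the form $\theta+\xi$.
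In the second, a negative test point has the form $-\xi_1+\xi$.
These two points differ by $x_1$, so an adversary with budget $\norm{x_1}_\infty/2$ can move both to their midpoint.
The learner then sees the same data in both cases and errs in one of them.
The general proof replaces this swap by a reflection.

\subsection{Outline of the paper}
Section~\ref{sec:results} states the results, and Section~\ref{sec:lower} contains the entire proof of the main theorem.
Sections~\ref{sec:related} and~\ref{sec:discussion} discuss earlier work and remaining questions.
The appendix proves two supplementary claims on which the main theorem does not depend.

\section{Theoretical Results}
\label{sec:results}
We work in the setting of \cite{SSTTM18}.

\begin{definition}[Gaussian model]
For $\theta\in\R^d$ and $\sigma>0$, a sample from the $(\theta,\sigma)$-Gaussian model is a pair $(x,y)$ with $x=y\theta+\xi$, where $y$ is uniform on $\{\pm1\}$ and $\xi\sim\normal(0,\sigma^2I)$ is independent of $y$.
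\end{definition}

Throughout, we first draw $\theta\sim\normal(0,I)$.
We then draw a training set $S=((x_i,y_i))_{i=1}^n$ and a test sample $(x,y)$ independently from the $(\theta,\sigma)$-Gaussian model, and write $\xi_i$ and $\xi$ for their noise vectors.
A \emph{learning algorithm} is an arbitrary map from $S$ to a classifier $f_S:\R^d\to\{\pm1\}$.\footnote{So that the probabilities are defined, $(S,x)\mapsto f_S(x)$ is taken to be Borel. The event in Definition~\ref{def:error} is then a projection of a Borel set, hence measurable in the completed probability space.}

\begin{definition}[Expected robust classification error]
\label{def:error}
For $\eps\ge0$, the expected $\ell_\infty^\eps$-robust classification error of a learning algorithm is
\[
\beta_\eps\;=\;\prob\bigl[\,f_S(x')\ne y\text{ for some $x'$ with }\norm{x'-x}_\infty\le\eps\,\bigr],
\]
where the probability is over $\theta$, $S$, and $(x,y)$.
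In particular, $\beta_0$ is the expected standard error.
\end{definition}

\paragraph{Standard generalization.}
The regime of interest is $\sigma=c_1d^{1/4}$ for a small constant $c_1$.
There, a linear classifier built from one sample has $\beta_0\le c_1^4+o(1)$ as $d\to\infty$ (see Appendix~\ref{app:omitted}, and compare \cite[Theorem~4]{SSTTM18}).

\paragraph{Robust generalization.}
The main theorem says that robustness takes many more samples.

\begin{theorem}[{cf.\ \cite[Theorem~6 and Corollary~23]{SSTTM18}}]
\label{thm:main}
Let $d\ge2$, $\sigma>0$, and $\eps\ge0$.
Every learning algorithm has $\beta_\eps\ge\frac12(1-1/d)$ whenever
\[
n\;\le\;\frac{\eps^2\sigma^2}{4\log d}\;.
\]
For $\sigma=c_1d^{1/4}$, this condition reads $n\le c_2\,\eps^2\sqrt d/\log d$ with $c_2=c_1^2/4$.
\end{theorem}

The original has the constant $8$ in place of $4$, and for $d=1$ the conclusion is trivial.
The value $\frac12$ cannot be raised, because a constant classifier attains it.
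Schmidt et al.\ therefore asked whether classifiers that are \emph{accurate} must be vulnerable on nearly every input when samples are scarce \cite[Section~7]{SSTTM18}.
A by-product of our proof is that they must.

\begin{theorem}
\label{thm:almostall}
Let $d\ge2$, $\sigma>0$, and $\eps\ge0$.
Every learning algorithm has $\beta_\eps\ge1-\beta_0-1/d$ whenever $n\le\eps^2\sigma^2/(16\log d)$.
\end{theorem}

The short deduction is in Appendix~\ref{app:omitted}.

\section{Lower Bounds for the Gaussian Model}
\label{sec:lower}
We prove the lower bound in its general form, which covers every sample size.
Theorem~\ref{thm:main} then follows from a union bound.

\begin{theorem}[{\cite[Theorem~11]{SSTTM18}}]
\label{thm:core}
For all $d\ge1$, $n\ge0$, $\sigma>0$, and $\eps\ge0$, every learning algorithm satisfies
\[
\beta_\eps\;\ge\;\frac12\,\mathop{\prob}_{v\sim\normal(0,I)}\left[\sqrt{\frac{n}{\sigma^2+n}}\,\norm{v}_\infty\le\eps\right].
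\]
\end{theorem}

\begin{proof}
The vector $\sum_iy_ix_i=n\theta+\sum_iy_i\xi_i$ has distribution $\normal(0,(n^2+n\sigma^2)I)$, so
\begin{equation}
\label{eq:m}
m\;:=\;\frac1{\sigma^2+n}\sum_{i=1}^ny_ix_i\;\sim\;\normal\Bigl(0,\frac n{\sigma^2+n}I\Bigr).
\end{equation}
Up to an additive constant, the logarithm of the joint density of $(S,\theta)$ is
\begin{equation}
\label{eq:density}
-\frac{\norm\theta_2^2}2-\sum_{i=1}^n\frac{\norm{x_i-y_i\theta}_2^2}{2\sigma^2}
\;=\;\frac{\sigma^2+n}{2\sigma^2}\,\ip{\theta,\,2m-\theta}-\sum_{i=1}^n\frac{\norm{x_i}_2^2}{2\sigma^2}\;.
\end{equation}
For each fixed $S$, the reflection $\theta\mapsto2m-\theta$ preserves both volume and this expression.
Since $y$ is a uniform sign and $(S,\theta)$, $y$, $\xi$ are independent, the map
\begin{equation}
\label{eq:reflection}
(S,\ \theta,\ y,\ \xi)\;\longmapsto\;(S,\ 2m-\theta,\ -y,\ \xi)
\end{equation}
preserves probabilities.
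It fixes $f_S$ and $m$.
It negates both $y$ and $\theta-m$, so it also fixes the perturbed test point
\[
x'\;:=\;x-ym\;=\;y(\theta-m)+\xi\;.
\]
Thus, within the event $\norm m_\infty\le\eps$, it exchanges the outcomes where $f_S(x')=y$ with those where $f_S(x')\ne y$.
As $\norm{x'-x}_\infty=\norm m_\infty$, we get
\[
\beta_\eps\;\ge\;\prob\bigl[f_S(x')\ne y\text{ and }\norm m_\infty\le\eps\bigr]\;=\;\tfrac12\,\prob\bigl[\norm m_\infty\le\eps\bigr],
\]
which is the claim by \eqref{eq:m}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $t=2\sqrt{\log d}$.
The assumption on $n$ gives $t\sqrt{n/(\sigma^2+n)}\le\eps$, so Theorem~\ref{thm:core} yields $\beta_\eps\ge\frac12\prob[\norm v_\infty\le t]$.
By a union bound and $(t+s)^2\ge t^2+s^2$ for $s\ge0$,
\begin{equation}
\label{eq:tail}
\prob\bigl[\norm v_\infty>t\bigr]\;\le\;\frac{2d}{\sqrt{2\pi}}\int_0^\infty e^{-(t+s)^2/2}\,\mathrm{d}s\;\le\;d\,e^{-t^2/2}\;=\;\frac1d\;.
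\end{equation}
Hence $\beta_\eps\ge\frac12(1-1/d)$.
\end{proof}

The additional features of the original bound are retained.
The perturbation $-ym$ is one vector per class and does not depend on the algorithm, so it transfers between classifiers and can be read as a shift of the class means.
Randomized algorithms are covered by fixing their random bits.
Moreover, the proof of Theorem~\ref{thm:core} uses neither the distribution of the test noise $\xi$ nor any special property of $\ell_\infty$.
It applies verbatim to any norm and to any test noise independent of $(S,\theta,y)$, including $\xi=0$.

\section{Related Work}
\label{sec:related}
We confine the comparison to the arguments closest to ours.

\begin{itemize}
\item Schmidt et al.~\cite{SSTTM18} introduced the model, Theorem~\ref{thm:core}, and the perturbation $-ym$.
In their proof, $m$ arises as the posterior mean, and they also compute its distribution \eqref{eq:m}.
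In that language, \eqref{eq:density} says that the posterior is symmetric about $m$.
Our observation is that this symmetry is all one needs, and that it can be read off the joint density.
This removes the Gaussian conjugacy formula with the accompanying reordering of nested expectations, the convolution that gives the conditional distribution of the test point, and the class-by-class analysis of enlarged decision regions.
Replacing their appeal to concentration of the Gaussian maximum by the standard estimate \eqref{eq:tail} is a routine further saving.

\item Bhagoji, Cullina, and Mittal~\cite{BCM19} build on the principle that two oppositely labeled points with a common perturbation cannot both be classified robustly.
Using transport between Gaussians, a total variation calculation, and a convex program, they determine the exact minimum of $\beta_\eps$.
Their result is sharper than Theorem~\ref{thm:core}, and we do not reprove it.
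The map \eqref{eq:reflection} is a pairing in their sense.
It acts on outcomes of the whole experiment, including $\theta$, which is why the two distributions being paired never have to be identified.

\item Dan, Wei, and Ravikumar~\cite{DWR20} prove minimax lower bounds by shifting the mean and invoking a known lower bound for standard classification.
Their results concern the excess robust risk, a different quantity from the one bounded here.

\item Tsipras et al.~\cite{TSETM19} let an adversary shift Gaussian features by twice their mean in order to imitate the opposite class.
We borrow this doubling for Theorem~\ref{thm:almostall}.
Their trade-off between accuracy and robustness persists with unlimited data, whereas the one in Theorem~\ref{thm:almostall} comes from the small sample.
\end{itemize}

\paragraph{No-free-lunch arguments.}
Pairing two targets that explain the training set equally well but disagree on the test point is a classical device; see, e.g., the proof of \cite[Theorem~5.1]{SB14}.
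Our proof shows that the Gaussian lower bound is an argument of this kind.

\section{Discussion and Future Directions}
\label{sec:discussion}
The training set supports the means $\theta$ and $2m-\theta$ equally well.
When $n$ is small, the second is close to $-\theta$ in every coordinate.
Up to a small perturbation, the learner therefore cannot tell the true model from the one with its classes interchanged.

\paragraph{Future directions.}
The argument leaves two natural questions.
\begin{description}
\item[Approximate symmetries.]
The reflection is exact because \eqref{eq:density} is quadratic in $\theta$.
For which other priors and training noise does an approximate pairing give a comparable bound?
\item[The full trade-off.]
Theorem~\ref{thm:almostall} constrains the pair $(\beta_0,\beta_\eps)$ for small $n$.
Which pairs are achievable at the sample sizes where robust learning starts to become possible?
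\end{description}

\appendix
\section{Omitted proofs for the Gaussian model}
\label{app:omitted}

\subsection{Upper bound}
We verify the claim about standard generalization in Section~\ref{sec:results}.
The classifier $f_S(x)=\operatorname{sgn}\ip{y_1x_1,x}$ can err only if $\ip{y_1x_1,yx}\le0$.
This inner product is a sum of $d$ independent copies of $(a+\sigma b)(a+\sigma c)$, where $a,b,c$ are independent standard Gaussians.
Each copy has mean $1$ and second moment $\E[(a^2+\sigma^2)^2]=3+2\sigma^2+\sigma^4$.
Chebyshev's inequality gives
\[
\beta_0\;\le\;\frac{2+2\sigma^2+\sigma^4}{d}\;,
\]
which tends to $c_1^4$ when $\sigma=c_1d^{1/4}$.
In particular, for fixed $\eps>0$, small $c_1$, and large $d$, accurate learners do exist in the range of Theorem~\ref{thm:almostall}.

\subsection{Lower bound for accurate learners}
\begin{proof}[Proof of Theorem~\ref{thm:almostall}]
The map \eqref{eq:reflection} preserves probabilities, fixes $S$, and sends the test sample $(x,y)$ to $(x-2ym,-y)$.
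Therefore
\[
\prob\bigl[f_S(x-2ym)=-y\bigr]\;=\;\prob\bigl[f_S(x)=y\bigr]\;=\;1-\beta_0\;.
\]
The perturbation $-2ym$ is allowed unless $\norm m_\infty>\eps/2$.
With $t=2\sqrt{\log d}$, the assumption on $n$ gives $t\sqrt{n/(\sigma^2+n)}\le\eps/2$.
By \eqref{eq:m} and \eqref{eq:tail}, the exceptional event thus has probability at most $1/d$, and $\beta_\eps\ge1-\beta_0-1/d$.
\end{proof}

\end{document}
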